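\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\h}{\boldsymbol{h}}
\newcommand{\hh}{\hat{\boldsymbol{h}}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\A}{\boldsymbol{A}}
\newcommand{\B}{\boldsymbol{B}}
\newcommand{\D}{\boldsymbol{D}}
\newcommand{\E}{\boldsymbol{E}}
\newcommand{\I}{\boldsymbol{I}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\Q}{\boldsymbol{Q}}
\newcommand{\V}{\boldsymbol{V}}
\newcommand{\W}{\boldsymbol{W}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
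\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\col}{\operatorname{col}}

\title{A Sum-of-Squares Proof of Block Recovery for\\ Subspace-Aware Sparse Autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subspace-Aware Sparse Autoencoders (SASA) gate whole blocks of latents so that a multi-dimensional feature can be kept in one piece. Their main guarantee, due to Dalili and Mahdavi, concerns a feature distributed uniformly on a sphere: every global minimizer uses one block, and that block recovers the feature subspace. We give a simpler proof. Once each block map is factored evenly, the objective is a constant plus a sum of squares, and one square is the energy that the gate discards. An optimal gate therefore discards nothing, so a Top-$1$ gate leaves room for only one nonzero block. The proof uses no matrix inequality. It covers the sharp range of the regularization weight, twice the range originally stated, and it extends to superpositions of orthogonal features of equal dimension. We also shorten the proofs of the accompanying covering and sample complexity bounds.
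\end{abstract}

\section{Introduction}
Sparse autoencoders (SAEs) decompose the activations of a language model into a few directions at a time~\cite{bricken}. Some concepts, such as the months of the year, occupy more than one dimension~\cite{engels}, and an SAE may spread such a concept over many latents. Dalili and Mahdavi~\cite{sasa} analyze this \emph{feature splitting} and propose SASA as a remedy. SASA groups the latents into blocks, keeps the $s$ blocks of largest norm, and penalizes the nuclear norm of each block's reconstruction map.

The main theorem behind the method is their block recovery theorem~\cite[Theorem~3]{sasa}, which says that the optimum does not split an isolated feature. Its proof, the simplest previously known to us, attaches a second-moment matrix to each routing region and bounds the objective through the duality of the nuclear and spectral norms. The theorem must then be extracted from the equality case. This takes a strict spectral bound to exclude a second block, and the strict monotonicity of $\X\mapsto\operatorname{tr}\X^{1/2}$ to determine the remaining block outside the feature subspace.

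Intuitively, the reason for the theorem is more direct. A block is paid for on every input, so it is wasteful to switch it off on any input to which it responds. We show that this waste is one term of an exact formula for the objective. The formula comes from expanding three Euclidean squares, and the minimizers are read off by setting its nonconstant terms to zero.

\medskip
\noindent\textbf{Contributions.}
\begin{itemize}
\item We prove the block recovery theorem in full (Theorem~\ref{thm:main}) from one identity (Lemma~\ref{lem:sos}). This is our main contribution. The only matrix theorem we use is the existence of the singular value decomposition (SVD).
\item We apply the same identity to superposed inputs, a case left open in~\cite{sasa}. For orthogonal features whose dimension equals the block width, every minimizer recovers each subspace and selects the true active set (Proposition~\ref{prop:super}).
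\item We prove the covering bound of~\cite{sasa} without integration on the sphere (Theorem~\ref{thm:cover}), and its subspace estimation bound without concentration or perturbation theory (Proposition~\ref{prop:sample}).
\end{itemize}

\noindent\textbf{Roadmap.} Section~\ref{sec:problem} fixes the data model. Sections~\ref{sec:cover}, \ref{sec:sasa} and~\ref{sec:sample} treat covering, block recovery and sample complexity, and they are independent of one another. Appendix~\ref{apx:related} discusses related work, and Appendix~\ref{apx:proofs} contains the proofs. The whole proof of the main theorem is in Appendices~\ref{apx:sos} and~\ref{apx:main}.

\section{Problem Formulation and Preliminaries}
\label{sec:problem}
\noindent\textbf{Notation.} Vectors and matrices are bold, and $[n]=\{1,\dots,n\}$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\Fr$ for the Frobenius norm, and $\|\cdot\|_*$ for the sum of the singular values. The orthogonal projector onto a subspace $\cV$ is $\bP_\cV$.

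\medskip
\noindent\textbf{Single-feature slice.} As in~\cite{sasa}, feature $i$ lives in a subspace $\cV_i\subseteq\R^d$ of dimension $d_i\ge1$, with orthonormal basis $\V_i\in\R^{d\times d_i}$. Its realizations of norm $t>0$ form the \emph{slice} $\cM_i(t)\subseteq\{\h\in\cV_i:\|\h\|=t\}$. In Sections~\ref{sec:sasa} and~\ref{sec:sample} the slice is the whole sphere and $\h$ is uniform on it. We use two standard properties of this distribution.
\begin{enumerate}
\item[(P1)] \textbf{(Isotropy)} $\Ex[\h\h^\top]=(t^2/d_i)\,\bP_{\cV_i}$.
\item[(P2)] \textbf{(General position)} Every proper subspace of $\cV_i$ has probability zero. Equivalently, a matrix $\X$ either vanishes on $\cV_i$ or satisfies $\X\h\ne\zero$ almost surely.
\end{enumerate}

\section{On the Covering Cost of Vector Dictionaries}
\label{sec:cover}
The motivation for blocks is that a dictionary of single vectors must be large if fewer than $d_i$ of them may be active at once. We recall the setting of~\cite[Section~3.1]{sasa}. The proof is in Appendix~\ref{apx:cover}.

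\begin{definition}[$k$-sparse covering number]
$L_i^{(k)}(\varepsilon)$ is the least size of a set of unit vectors in $\R^d$ such that each point of $\cM_i(t)$ is within distance $\varepsilon$ of the span of at most $k$ of them. It is $+\infty$ if no finite set works.
\end{definition}

\begin{assumption}[Local richness]
\label{ass:rich}
For some unit vector $\bu_0\in\cV_i$ and some $\rho\in(0,\pi/2)$, the slice contains $t\bu$ for every unit vector $\bu\in\cV_i$ with $|\bu^\top\bu_0|\ge\cos\rho$.
\end{assumption}

The original proof estimates the surface measure of tubes on the sphere. Since spans are closed under scaling, we can cover the solid cone under the cap instead. Each tube is then replaced by a product of two balls, whose volume is immediate.

\begin{theorem}[Covering number; {\cite[Theorem~1]{sasa}}]
\label{thm:cover}
Let Assumption~\ref{ass:rich} hold and $1\le k<d_i$. There is $C=C(d_i,k,\rho)>0$ such that $L_i^{(k)}(\varepsilon)\ge C\,(t/\varepsilon)^{(d_i-k)/k}$ for all $\varepsilon\in(0,t)$. Moreover, $L_i^{(d_i)}(0)=d_i$.
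\end{theorem}

\section{Subspace-Aware Sparse Autoencoders via Sums of Squares}
\label{sec:sasa}
We now state the identity and the recovery theorem. The proofs are in Appendix~\ref{apx:sasa}.

\medskip
\noindent\textbf{Model.} SASA has $K$ blocks of width $r$. Block $k$ has an unconstrained encoder $\E_k\in\R^{r\times d}$ and decoder $\D_k\in\R^{d\times r}$, and its reconstruction map is $\W_k=\D_k\E_k$. The Top-$s$ gate selects the set $\cT_s(\h)$ of the $s$ blocks with largest $\|\E_k\h\|$, with ties broken by any measurable rule. The reconstruction is $\hh=\sum_{k\in\cT_s(\h)}\W_k\h$.

\medskip
\noindent\textbf{Objective.} For a weight $\lambda>0$, written $\lambda_{\mathrm{dim}}$ in~\cite{sasa}, the population objective is
\[
R(\E,\D)=\Ex\|\h-\hh\|^2+\lambda\sum_{k=1}^K\|\W_k\|_* .
\]

\noindent\textbf{Balanced factors.} Take an SVD $\W_k=\boldsymbol U_k\boldsymbol\Lambda_k\boldsymbol Y_k^\top$ with $d\times d$ factors, and put $\A_k=\boldsymbol\Lambda_k^{1/2}\boldsymbol U_k^\top$ and $\B_k=\boldsymbol\Lambda_k^{1/2}\boldsymbol Y_k^\top$. This standard factorization~\cite{srebro,recht} satisfies
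\begin{equation}
\label{eq:balanced}
\W_k=\A_k^\top\B_k,\qquad \|\A_k\|_\Fr^2=\|\B_k\|_\Fr^2=\|\W_k\|_* .
\end{equation}
Stack the $\A_k$ vertically into $\A$, and the $\B_k$ into $\B$. Let $\z$ be the vector $\B\h$ with its blocks outside $\cT_s(\h)$ set to zero, so that $\hh=\A^\top\z$. The gate is still computed from the original encoders $\E_k$, so the model is unchanged.

\begin{lemma}[Sum-of-squares identity]
\label{lem:sos}
Suppose $\Ex[\h\h^\top]=\nu\bP$, where $\nu>0$ and $\bP$ is an orthogonal projector. Put $\Q=\I-\bP$, $\theta=\lambda/(2\nu)$ and $c=1-\theta$. For every $s$ and every $(\E,\D)$,
\begin{equation}
\label{eq:sos}
\begin{aligned}
R(\E,\D)-(1-c^2)\,\Ex\|\h\|^2
={}&\Ex\|\hh-c\h\|^2+\theta\,\Ex\|\A\h-\z\|^2+\theta\,\Ex\|\B\h-\z\|^2\\
&+\tfrac{\lambda}{2}\|\A\Q\|_\Fr^2+\tfrac{\lambda}{2}\|\B\Q\|_\Fr^2 .
\end{aligned}
\end{equation}
\end{lemma}

\noindent\textbf{Single-block optimality.} The term $\|\B\h-\z\|^2$ is the energy discarded by the gate, and $\|\B\Q\|_\Fr^2$ is the weight spent outside the data subspace. On the slice, one block can make the right side of~\eqref{eq:sos} zero, so both terms vanish at every minimizer. A nonzero block then responds to almost every input and is never switched off. A Top-$1$ gate allows only one such block.

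\begin{theorem}[Block recovery; {\cite[Theorem~3]{sasa}}]
\label{thm:main}
Let $\h$ be uniform on the radius-$t$ sphere in $\cV_i$. Let $r\ge d_i$, $s=1$ and $0<\lambda<2t^2/d_i$, and put $c=1-\lambda d_i/(2t^2)$. Then $\min R=(1-c^2)t^2$. Every global minimizer selects a single block $k^\star$ almost surely and satisfies
\[
\W_{k^\star}=c\,\bP_{\cV_i},\qquad \W_k=\zero\quad(k\ne k^\star).
\]
In particular, the active map is unique up to its index and $\col(\W_{k^\star})=\cV_i$. If $r=d_i$, then also $\col(\D_{k^\star})=\cV_i$.
\end{theorem}

The statement in~\cite{sasa} is the case $d_i\ge2$ and $\lambda<t^2/d_i$.

\begin{remark}[Sharpness]
\label{rem:sharp}
At $\lambda=2t^2/d_i$, Lemma~\ref{lem:sos} gives $R\ge t^2$, and this persists for larger $\lambda$. The zero decoder attains $t^2$, so the range of $\lambda$ cannot be enlarged. The condition $s=1$ is also needed when $d_i\ge2$. If $s\ge2$, divide the columns of $\V_i$ between two blocks in the construction of Appendix~\ref{apx:main}. Both blocks are selected almost surely and $R$ is unchanged, so by Lemma~\ref{lem:sos} this split solution is a global minimizer.
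\end{remark}

\noindent\textbf{From one feature to orthogonal superpositions.} Lemma~\ref{lem:sos} needs only isotropy, so it also applies to inputs that mix several features. If the gate budget equals the number of active features, no slot is left over for splitting.

\begin{proposition}[Recovery under orthogonal superposition]
\label{prop:super}
Let $\cV_1,\dots,\cV_F$ be mutually orthogonal, each of dimension $r\ge2$, and let $1\le s<F\le K$. Let $\h=\sum_{i\in S}\h_i$, where $S$ is a uniform $s$-element subset of $[F]$, each $\h_i$ is uniform on the radius-$t$ sphere in $\cV_i$, and $S,\h_1,\dots,\h_F$ are independent. Put $\nu=st^2/(Fr)$, let $0<\lambda<2\nu$, and put $c=1-\lambda/(2\nu)$. Then $R$ attains its minimum under Top-$s$ gating. After relabeling the blocks, every global minimizer has $\W_i=c\,\bP_{\cV_i}$ for $i\le F$, $\W_k=\zero$ for $k>F$, and $\cT_s(\h)=S$ almost surely.
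\end{proposition}

\section{Sample Complexity Analysis}
\label{sec:sample}
Dalili and Mahdavi also estimate $\cV_i$ from $n$ samples. Using the matrix Bernstein inequality and the Davis--Kahan theorem, they show that $n\ge128\,d_i^2\log(2d/\delta)\,t^2/\varepsilon^2$ gives error at most $\varepsilon\in(0,t)$ on the slice with probability at least $1-\delta$~\cite[Theorem~4]{sasa}. This threshold exceeds $d_i$, so their bound follows from the next statement. Its proof, in Appendix~\ref{apx:sample}, relies on the model being noiseless.

\begin{proposition}[Exact subspace estimation]
\label{prop:sample}
Let $\h_1,\dots,\h_n$ be independent and uniform on the radius-$t$ sphere in $\cV_i$. If $n\ge d_i$, then almost surely the top $d_i$ eigenvectors of $\frac1n\sum_j\h_j\h_j^\top$ span $\cV_i$.
\end{proposition}

\section{Conclusion \& Discussion}
On isotropic data, the SASA objective charges for the energy its gate discards, and block recovery follows from this one fact. Like the original theorem, our recovery results concern global minimizers of a population objective, and they say nothing about training dynamics. Proposition~\ref{prop:super} requires orthogonal features and hence $Fr\le d$. Recovery from noisy or overcomplete superpositions is not addressed here.

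\appendix

\section{Additional Related Work}
\label{apx:related}
\noindent\textbf{The original proofs.} Theorems~\ref{thm:cover} and~\ref{thm:main} are due to Dalili and Mahdavi~\cite{sasa}, apart from the wider parameter ranges. From their recovery proof we keep the single-block construction, the square $\|\hh-c\h\|^2$, and the use of (P2). The other squares in~\eqref{eq:sos} replace their block moments, their trace inequality, and their analysis of its equality case. From their covering proof we keep the projection onto $\cV_i$ and the union bound over spans. Passing from a spherical cap to the cone under it is a standard device~\cite{ball}.

\medskip
\noindent\textbf{Nuclear norm and weight decay.} The factorization~\eqref{eq:balanced} is the easy half of the variational formula for the nuclear norm~\cite{srebro,recht}. Dalili and Mahdavi mention that formula to motivate their penalty, but their proof does not use it. The closest antecedent of Lemma~\ref{lem:sos} is the work of Kunin et al.~\cite{kunin} on linear autoencoders with weight decay. They separate the squared difference between the encoder and the transposed decoder from the loss, and they find the analogous shrinkage factor. Our term $\|\A\h-\z\|^2$ is a gated version of their square. Their model has no gate, so it has no counterpart of $\|\B\h-\z\|^2$. Orthogonal projectors also arise as unique nuclear-norm minimizers in low-rank representation~\cite{liu}.

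\medskip
\noindent\textbf{Block sparsity.} Eldar et al.~\cite{eldar} recover the active blocks when the dictionary is known, whereas in Proposition~\ref{prop:super} the dictionary and the gate are both learned. Fel et al.~\cite{fel} develop block-sparse featurizers for vision models. Jerpelea and Ananthram~\cite{jerpelea} observe that these can split a feature into nearly orthogonal pieces, and that splitting worsens when the gate budget exceeds the number of active features. Their objective differs from $R$, but the minimizers in Remark~\ref{rem:sharp} show a similar pattern.

\section{Proofs of Theoretical Results}
\label{apx:proofs}

\subsection{Covering Cost of Vector Dictionaries}
\label{apx:cover}
\begin{proof}[Proof of Theorem~\ref{thm:cover}]
The cone $\mathcal K=\{\x\in\cV_i:\|\x\|\le t,\ |\x^\top\bu_0|\ge\|\x\|\cos\rho\}$ has $d_i$-dimensional volume $v\,t^{d_i}$, where $v=v(d_i,\rho)>0$. Suppose $N$ vectors cover the slice to error $\varepsilon<t$ with budget $k$, so that $N\ge1$. By scaling, every point of $\mathcal K$ is within $\varepsilon$ of the span of one of the $N^k$ ordered $k$-tuples of these vectors, with repetitions allowed.

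The projector $\bP_{\cV_i}$ fixes $\mathcal K$ and does not increase distances. We may therefore replace each span by a $k$-dimensional subspace of $\cV_i$ containing its projection. The points of $\mathcal K$ within $\varepsilon$ of such a subspace lie in the product of a $k$-dimensional ball of radius $t$ and a $(d_i-k)$-dimensional ball of radius $\varepsilon$. Writing $\omega_m$ for the volume of the unit ball in $\R^m$, we get
\[
v\,t^{d_i}\le N^k\,\omega_k t^k\,\omega_{d_i-k}\,\varepsilon^{d_i-k}.
\]
This is the claimed bound with $C=(v/(\omega_k\omega_{d_i-k}))^{1/k}$.

With budget $d_i$, a basis of $\cV_i$ gives zero error. Conversely, at zero error the span of the dictionary contains $\mathcal K$ and hence $\cV_i$. Thus $L_i^{(d_i)}(0)=d_i$.
\end{proof}

\subsection{Subspace-Aware Sparse Autoencoders}
\label{apx:sasa}
We first verify the identity and then set its terms to zero.

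\subsubsection{Proof of Lemma~\ref{lem:sos}}
\label{apx:sos}
\begin{proof}
We have $1-c=\theta$ and $\A^\top\z=\hh$, and $\z$ is $\B\h$ with some coordinates set to zero. These three facts give, in turn,
\begin{align*}
\|\hh-c\h\|^2&=\|\h-\hh\|^2-(1-c^2)\|\h\|^2+2\theta\,\h^\top\hh,\\
\|\A\h-\z\|^2&=\|\A\h\|^2-2\,\h^\top\hh+\|\z\|^2,\\
\|\B\h-\z\|^2&=\|\B\h\|^2-\|\z\|^2 .
\end{align*}
Add these lines with weights $1,\theta,\theta$ and take expectations. The terms $\h^\top\hh$ and $\|\z\|^2$ cancel. For $\X\in\{\A,\B\}$, isotropy gives $\theta\,\Ex\|\X\h\|^2=\frac\lambda2\|\X\bP\|_\Fr^2$, and $\|\X\bP\|_\Fr^2+\|\X\Q\|_\Fr^2=\|\X\|_\Fr^2$. The right side of~\eqref{eq:sos} therefore equals
\[
\Ex\|\h-\hh\|^2-(1-c^2)\,\Ex\|\h\|^2+\tfrac\lambda2\big(\|\A\|_\Fr^2+\|\B\|_\Fr^2\big),
\]
which is the left side by~\eqref{eq:balanced}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}
\label{apx:main}
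\begin{proof}
By (P1), Lemma~\ref{lem:sos} applies with $\nu=t^2/d_i$ and $\bP=\bP_{\cV_i}$, so $R\ge(1-c^2)t^2$. To attain this value, take $\E_1=[\V_i\ \ \zero]^\top$ and $\D_1=c\,\E_1^\top$, and set the other blocks to zero. The gate always selects block $1$ and $\W_1=c\bP$, so
\[
R=\theta^2t^2+\lambda c\,d_i=(\theta^2+2\theta c)\,t^2=(1-c^2)\,t^2 .
\]
Hence every term on the right of~\eqref{eq:sos} vanishes at a global minimizer. In particular,
\begin{equation}
\label{eq:zero}
\B\Q=\zero,\qquad \z=\B\h\ \text{ a.s.},\qquad \hh=c\h\ \text{ a.s.}
\end{equation}

Since $c>0$, some $\B_k$ is nonzero. Any such $\B_k$ is nonzero on $\cV_i$, because $\B_k\Q=\zero$. By (P2), $\B_k\h\ne\zero$ almost surely, so $\z=\B\h$ forces the gate to select $k$ almost surely. The gate selects only one block, so there is exactly one such index $k^\star$, and $\W_k=\zero$ for $k\ne k^\star$.

Now $\W_{k^\star}\h=c\h$ almost surely, so $\W_{k^\star}-c\I$ vanishes on $\cV_i$ by (P2). Also $\W_{k^\star}\Q=\A_{k^\star}^\top\B_{k^\star}\Q=\zero$. Thus $\W_{k^\star}=c\bP$. Finally, $\col(\D_{k^\star})$ contains $\col(\W_{k^\star})=\cV_i$ and has dimension at most $r$, so it equals $\cV_i$ when $r=d_i$.
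\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:super}}
\begin{proof}
For $J\subseteq[F]$ put $\cV_J=\bigoplus_{i\in J}\cV_i$, and let $\bP$ project onto $\cV_{[F]}$. Then $\Ex[\h\h^\top]=\nu\bP$ and $\|\h\|^2=st^2$. Take $\E_i=\V_i^\top$ and $\D_i=c\V_i$ for $i\le F$, and set the other blocks to zero. The gate selects $S$, and $R=\theta^2st^2+\lambda cFr=(1-c^2)st^2$. By Lemma~\ref{lem:sos} this is the minimum, and every minimizer satisfies~\eqref{eq:zero}. In particular $\sum_k\W_k\h=\A^\top\B\h=c\h$ almost surely. Since $\Ex\|\X\h\|^2=\nu\|\X\bP\|_\Fr^2$ for every $\X$, it follows that
\begin{equation}
\label{eq:sum}
\sum_k\W_k=c\I\quad\text{on }\cV_{[F]}.
\end{equation}

Let $\Gamma(J)$ be the set of $k$ for which $\B_k$ does not vanish on $\cV_J$, so that $\Gamma(J)=\bigcup_{i\in J}\Gamma(\{i\})$. On $\cV_J$, which has dimension $r|J|$, only the blocks in $\Gamma(J)$ contribute to~\eqref{eq:sum}, and each has rank at most $r$. Hence $|\Gamma(J)|\ge|J|$ for every $J$. Call $J$ \emph{tight} if equality holds.

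Let $|J|=s$ and $k\in\Gamma(J)$. Some row $\boldsymbol w^\top$ of $\B_k$ is nonzero on some $\cV_i$ with $i\in J$. As $r\ge2$, the variable $\boldsymbol w^\top\h_i$ has no atoms, so by independence $\B_k\h\ne\zero$ almost surely given $S=J$. Then $\z=\B\h$ gives $\Gamma(J)\subseteq\cT_s(\h)$ almost surely given $S=J$. Thus every $s$-element set is tight, and $\cT_s(\h)=\Gamma(S)$ almost surely.

Tight sets are closed under intersection, by the usual argument from matching theory~\cite{lovasz}. Indeed, if $J$ and $J'$ are tight, then
\[
|\Gamma(J\cap J')|\le|\Gamma(J)|+|\Gamma(J')|-|\Gamma(J\cup J')|\le|J|+|J'|-|J\cup J'|=|J\cap J'| .
\]
Since $s<F$, each singleton is an intersection of $s$-element sets. So $\Gamma(\{i\})$ consists of one block $k_i$, and the $k_i$ are distinct because $|\Gamma([F])|\ge F$. Relabel so that $k_i=i$. Then $\cT_s(\h)=S$ almost surely. Each $\W_k$ vanishes on $\cV_j$ for $j\ne k$, and on $\cV_{[F]}^\perp$ because $\B\Q=\zero$. Now~\eqref{eq:sum} gives the stated maps.
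\end{proof}

\subsection{Sample Complexity}
\label{apx:sample}
\begin{proof}[Proof of Proposition~\ref{prop:sample}]
For $j\le d_i$, the span of $\h_1,\dots,\h_{j-1}$ is a proper subspace of $\cV_i$. By independence and (P2), $\h_j$ almost surely lies outside it. The samples therefore span $\cV_i$ almost surely. The positive semidefinite matrix $\frac1n\sum_j\h_j\h_j^\top$ then has range $\cV_i$, so it has exactly $d_i$ positive eigenvalues and their eigenvectors span $\cV_i$.
\end{proof}

\end{document}
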